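# Merging disjoint constraint trees with an optimal number of quartet queries, up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Disjoint tree mergers, such as the constrained INC method of Zhang, Rao and Warnow, assemble a large phylogeny from trees computed on disjoint sets of taxa. These constraint trees do not determine the phylogeny, so the merger needs more information, which INC obtains from quartet queries. If $N$ binary trees agree with the constraints, at least $\log_3 N$ queries are necessary. For $n$ taxa, this can be exponentially fewer than the $O(n\log n)$ queries that suffice without constraints.

**Results:** For correct leaf-disjoint constraint trees and error-free queries, we attain the lower bound up to an absolute constant, whatever the number, sizes and shapes of the trees. The algorithm is deterministic and runs in polynomial time. If the constraint trees overlap and have a taxon in common, $O(\log N\log\log N)$ expected queries suffice, and $O(\log N\log^2 n)$ suffice in polynomial time. For arbitrary overlaps, $n/24$ queries can be necessary even though $N\le n$. Finally, for correct constraint trees on $m$ disjoint subsets of logarithmic diameter, we give a merger that is absolute fast converging under the CFN model and evaluates only $\binom m2+O(\log N)$ pairwise distances.

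**Keywords:** Phylogeny estimation, Disjoint tree mergers, Constraint trees, Quartet queries, Sorting under partial information, Absolute fast convergence

## Introduction

Accurate phylogeny estimation methods are often too expensive for large datasets, so they are run on subsets of the taxa and the results are combined. Zhang, Rao and Warnow [1] showed that the subsets can be disjoint. Their constrained INC method inserts taxa one at a time and uses quartets to choose among the positions that the subset trees allow. It takes quadratic time and avoids supertree estimation. NJMerge, TreeMerge and GTM [2–4] are other mergers of disjoint trees.

The premise of these methods is that the subset trees have already done much of the work. How much work remains? We measure it in quartet queries, each of which reveals the true topology on four taxa. A tree on $n$ taxa can be built from nothing with $O(n\log n)$ queries [5–8]. To our knowledge, no better guarantee was known for merging arbitrary disjoint trees whose taxa may be interleaved. On the other hand, if $N$ trees agree with the constraints, counting gives a lower bound of only $\log_3N$.

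For linear orders, the corresponding question is sorting under partial information. Fredman [9] reached the counting bound up to an additive $O(n)$. It was reached up to a constant factor by Linial [10] for two chains, by Kahn and Saks [11] in general, and by Kahn and Kim [12] in polynomial time (see also [13]). Trees bring a new difficulty. The number of ways to merge two sorted lists depends only on their lengths, but for two trees of the same size it can be $2^{O(\log^2n)}$ or $2^{\Omega(n)}$, according to their shapes. When many trees are merged, the intermediate shapes depend on the unknown phylogeny, so the counts for the individual merges need not multiply to $N$.

We show that the counting bound is nevertheless correct for every collection of disjoint constraint trees, provided the trees and the answers are correct. A deterministic polynomial time algorithm finds the phylogeny with $O(\log N)$ queries (Theorem 4). The key is an inequality, valid for every phylogeny, that bounds the product of the individual counts by a fixed power of $N$ (Theorem 3).

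We then examine the role of disjointness. Overlapping trees with a common taxon can be merged within a factor $O(\log\log N)$ of the bound if computation is free, and within a factor $O(\log^2n)$ in polynomial time (Theorem 6). Without a common taxon the gap can be exponential (Theorem 7). Finally, for disjoint subsets of logarithmic diameter, we answer the queries from sequences of polynomial length (Theorem 8).

## Background material

### Constraint trees and quartet queries

Trees are binary, unrooted and leaf-labelled unless stated otherwise, and $\log$ has base 2. We write $|A|$ for the number of taxa of a tree $A$, and $A|Y$ for the tree that it induces on a set $Y$ of taxa. A tree *displays* each tree that it induces.

Throughout, $T$ is an unknown tree on a set $X$ of $n\ge4$ taxa. The input consists of the *constraint trees* $t_i=T|X_i$, where $X_1,\dots,X_m$ are nonempty and cover $X$.

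**Definition 1** A *merge* of a collection of trees is a tree on the union of their taxa that displays all of them. We write $N$ for the number of merges of $t_1,\dots,t_m$, and $N(A,B)$ for the number of merges of $A$ and $B$, with $N(\emptyset,B)=1$. A *quartet query* names a set $W$ of four taxa and returns $T|W$.

An algorithm must always return $T$. Each query has three possible answers, so any algorithm, randomized or not, makes at least $\log_3N$ expected queries when $T$ is a uniformly random merge.

**Definition 2** For disjoint $X_i$, the *blending number* $b$ is the least number of edges whose deletion from $T$ leaves no component containing taxa from two different subsets.

Thus $b$ is the parsimony score of the subset labels. We have $m-1\le b<n$, with $b=m-1$ when the subsets span disjoint subtrees of $T$.

We use two standard facts.

**(A)** *Two trees that agree on their common taxa have a merge* [14]. Each arises from the common tree by attaching subtrees, and both sets of attachments can be made together.

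It follows that $N(A|Y,B)\le N(A,B)$ for disjoint trees $A,B$. It also follows, for disjoint $X_i$, that any tree with at most three taxa from each $X_i$ extends to a merge. Hence $N\ge\max(3,3^{m-3})$ when $m\ge2$, and so $m=O(\log N)$.

**(B)** *If $A=T|Y$ is known, the edge of $A$ on which another taxon attaches can be found with $O(\log(1+|A|))$ queries* [5, 6]. One query identifies the correct branch at an internal vertex, and one repeatedly queries a centroid of the remaining region.

### Rooted trees and interchanges

Fixing a taxon $o$ turns a tree into a rooted tree on the other taxa. We identify each vertex with its *cluster*, the set of taxa below it. The *triple* $xy|z$ holds if some cluster contains $x$ and $y$ but not $z$. A rooted tree is determined by its triples, and a triple costs one quartet query that includes $o$.

An *inner edge* $uv$ joins a vertex $u$ to a child $v$ that is not a leaf. Its three *parts* are the two children of $v$ and the sibling of $v$. An *interchange* at $uv$ replaces the cluster $v$ by the union of another two parts. It changes exactly the triples that have one taxon in each part.

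**(C)** *Any $r$ inner edges include at least $r/3$ that are vertex-disjoint, and optional interchanges at these produce at least $3^{r/3}$ distinct trees.* Indeed, the edges of the tree can be properly 3-coloured, and an interchange does not alter the parts of a vertex-disjoint edge.

## Incremental merging of disjoint trees

In this section the sets $X_i$ are disjoint.

### High-level description

The algorithm inserts whole constraint trees, in any order.

- Set $H=t_1$.
- For $i=2,\dots,m$, replace $H$ by $\mathrm{PAIR}(H,t_i)$.
- Return $H$.

The subroutine $\mathrm{PAIR}(A,B)$ finds the merge of $A$ and $B$ that $T$ displays.

### How two trees are merged

PAIR picks a taxon $o$ of $B$ and locates it on $A$ using (B). If $|B|=1$, it is finished. Otherwise it roots both trees at $o$. What remains is to find an unknown rooted merge $S$ of two disjoint rooted trees, which we continue to call $A$ and $B$.

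A vertex of $S$ is *mixed* if it contains taxa of both trees, and *pure* otherwise. A mixed vertex has the form $\alpha\cup\beta$, where $\alpha$ and $\beta$ are clusters of $A$ and $B$. Let $\alpha_1,\alpha_2$ and $\beta_1,\beta_2$ be their children, when these exist. There are at most seven possibilities for the children of $\alpha\cup\beta$:

- a *terminal* has children $\alpha$ and $\beta$;
- an *$A$-step* has children $\alpha_i\cup\beta$ and $\alpha_{3-i}$;
- a *$B$-step* has children $\alpha\cup\beta_j$ and $\beta_{3-j}$;
- a *fork* has children $\alpha_1\cup\beta_j$ and $\alpha_2\cup\beta_{3-j}$.

The number $\nu(\alpha,\beta)$ of rooted merges of the two subtrees therefore satisfies

$$\nu(\alpha,\beta)=1+\sum_i\nu(\alpha_i,\beta)+\sum_j\nu(\alpha,\beta_j)+\sum_j\nu(\alpha_1,\beta_j)\,\nu(\alpha_2,\beta_{3-j}),$$

where terms involving missing children are omitted. PAIR computes this table. Its top entry $\nu(A,B)$ is at most the number $N(A,B)$ of merges of the original unrooted trees.

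A *run* is a maximal downward path of $A$-steps, or of $B$-steps. PAIR works downward in *rounds*, starting with only the root open. In a round it takes an open cluster $\alpha\cup\beta$ and chooses one representative taxon from each child of $\alpha$ and of $\beta$; a leaf represents itself. It queries the at most four triples on the representatives. Their root split identifies the case above.

At a terminal nothing remains to be done. At a fork both children are opened. At a step PAIR searches for the mixed vertex just below the run and opens it. Pure vertices need no attention, since their subtrees are known.

### How the end of a run is found

Suppose that $\alpha\cup\beta$ is an $A$-step with mixed child $\alpha_1\cup\beta$. The case of a $B$-step is symmetric. The vertex just below the run is $\alpha^*\cup\beta$ for an unknown cluster $\alpha^*\subseteq\alpha_1$.

**Lemma 1** *For any cluster $\gamma\subseteq\alpha_1$ of $A$, two queries decide whether $\alpha^*\subseteq\gamma$.*

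*Proof* The mixed vertices at or below $\alpha\cup\beta$ that contain $\beta$ are those of the run, together with $\alpha^*\cup\beta$. Thus $\alpha^*\subseteq\gamma$ if and only if $\gamma\cup\beta$ is a cluster of $S$.

Choose $x\in\gamma$ and a taxon $x'$ in the sibling of $\gamma$. Let $y_1,y_2$ be the representatives of $\beta$, which coincide if $\beta$ is a leaf. If $\gamma\cup\beta$ is a cluster, then $xy_1|x'$ and $xy_2|x'$.

Conversely, suppose both triples hold. Let $v$ be the largest cluster of $S$ containing $x$ but not $x'$. Its $A$-taxa are exactly $\gamma$. It contains $y_1,y_2$ and therefore $\beta$. It also lies inside $\alpha\cup\beta$, so $v=\gamma\cup\beta$. $\square$

For each candidate $\gamma\subseteq\alpha_1$, let

$$w(\gamma)=\nu(\gamma,\beta)-\sum_i\nu(\gamma_i,\beta).$$

This counts the merges of $\alpha_1$ and $\beta$ for which $\alpha^*=\gamma$, so these numbers sum to $\nu(\alpha_1,\beta)$. Give $\gamma$ the weight $w(\gamma)/\nu(\alpha_1,\beta)+1/(2n)$. The total weight is at most 2.

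The search maintains a connected set of candidates. It picks a weighted centroid and applies Lemma 1 to that vertex and its children. This either identifies $\alpha^*$ or confines it to a component of at most half the weight. The number of queries is therefore

$$O\!\left(1+\min\left\{\log\frac{\nu(\alpha_1,\beta)}{w(\alpha^*)},\ \log n\right\}\right).\tag{1}$$

### Theoretical properties of PAIR

The logarithms in (1) will telescope. To pay for the additive constants, we show that a merge requiring many rounds has many competitors. Call an edge of $S$ a *switch* if it joins an $A$-step and a $B$-step.

**Lemma 2** *Suppose $S$ has $\ell$ terminals and $s$ switches. Let $b'$ be its blending number with respect to $A$ and $B$. Then PAIR takes at most $4\ell+s$ rounds, and*

$$\ell+s\le\min\{1+3\log_3\nu(A,B),\ 2b'\}.$$

*Proof* There is one round for each terminal, fork and run. The mixed vertices form a tree whose leaves are the terminals, so there are $\ell-1$ forks. Each run ends just above a terminal, a fork or a switch. There are thus at most $2\ell-1+s$ runs, which proves the first claim.

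Consider a switch, or the edge above a terminal. One of its parts has only $A$-taxa and another has only $B$-taxa. An interchange there changes no triple of $A$ or of $B$. There are at least $\ell+s-1$ such edges, so (C) gives $\nu(A,B)\ge3^{(\ell+s-1)/3}$.

Each terminal gives a path from an $A$-taxon to a $B$-taxon through its two children. Each switch gives such a path through the pure children of its ends. The switches form disjoint paths in $S$, so we can choose at least half of them to be vertex-disjoint. This yields at least $\ell+s/2$ disjoint paths between $A$ and $B$, all of which must be cut. $\square$

**Theorem 1** *PAIR returns the correct merge after $O(1+\min\{\log N(A,B),\ b'\log n\})$ queries, where $b'$ is the blending number of that merge.*

*Proof* Correctness follows from the list of cases and Lemma 1. A single taxon can be attached to $A$ in $\max(1,2|A|-3)$ ways, so (A) gives

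$$|A|\le2N(A,B).\tag{2}$$

The cost of locating $o$ is therefore within the bound.

Track the number of rooted merges consistent with the cases and run ends identified so far. This number is a product over the open clusters. It starts at $\nu(A,B)$, never increases, and ends at 1. A search divides it by exactly $\nu(\alpha_1,\beta)/w(\alpha^*)$. Hence the logarithms of these ratios sum to at most $\log\nu(A,B)$.

By (1), an execution with $r$ rounds makes $O(r+\min\{\log\nu(A,B),\ r\log n\})$ further queries. Lemma 2 completes the proof. $\square$

### Theoretical properties of incremental merging

It remains to compare $\sum_i\log N(H,t_i)$ with $\log N$. We first show that combining two trees cannot greatly increase the freedom to insert a third, however they are combined.

**Theorem 2** *Let $H$ and $t$ be disjoint trees. Partition the taxa of $H$ into two possibly empty sets, and let $H_1,H_2$ be the induced trees. Then*

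$$N(H,t)\le24\,N(H_1,t)^5\,N(H_2,t)^2.$$

*Proof* Write $N_i=N(H_i,t)$. We may assume that $H$ is nonempty. Fix a taxon $o$ of $t$. For each merge of $H$ and $t$, record the position of $o$ on $H$, the induced merge of $H_1$ and $t$, and the induced merge of $H_2$ and $t$. By (2), $|H|\le2(N_1+N_2)\le4N_1N_2$. The number of records is therefore at most

$$2|H|\,N_1N_2\le8N_1^2N_2^2.$$

We show that at most $3N_1^3$ merges have any one record.

Root at $o$, and colour each remaining taxon according to whether it belongs to $H_1$, $H_2$ or $t$. The record determines every triple that uses at most two colours. Fix a merge $S$ with the given record, and let $S'$ be any other. Call a vertex of $S$ *exceptional* if it is the union of three monochromatic clusters of distinct colours.

For an internal vertex $u$ of $S$, link two taxa $x,y\in u$ if $S$ has a triple $xy|z$ with $z\in u$ that uses at most two colours. Linked taxa lie on the same side of the root of $S'|u$. Let $v$ be a child of $u$, with sibling $v'$.

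- If $v$ is monochromatic, all its taxa are linked through a taxon of $v'$.
- If $x\in v$ has the same colour as some $z\in v'$, then $x$ is linked to every other taxon of $v$.
- Otherwise $v$ has exactly two colours and $v'$ has only the third. Each colour class of $v$ is linked through $v'$. If a child of $v$ has both colours, the two classes are linked through the other child. If neither child does, then $u$ is exceptional.

Thus, unless $u$ is exceptional, links connect each child of $u$, and $S'|u$ has the same root split as $S|u$.

If $u$ is exceptional, links connect each of its three monochromatic clusters. The root of $S'|u$ must separate one from the other two. Each side then has at most two colours and is determined by the record. So there are at most three choices for $S'|u$.

Descending from the root, we conclude that at most $3^e$ merges have this record, where $e$ is the number of exceptional vertices of $S$. These vertices are disjoint clusters, and each gives a terminal in the induced merge of $H_1$ and $t$. By Lemma 2, $e\le1+3\log_3N_1$. Hence $3^e\le3N_1^3$. $\square$

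**Theorem 3** *For every merge $T$ of disjoint trees $t_1,\dots,t_m$,*

$$\sum_{j=1}^m\log N\big(T|(X\setminus X_j),\,t_j\big)\le14\log N+5m.$$

*Proof* For $I\subseteq\{1,\dots,m\}$, let $T_I$ be the restriction of $T$ to $\bigcup_{i\in I}X_i$. For each $j\notin I$, choose any merge of $T_I$ and $t_j$. The chosen trees overlap only in $T_I$. By repeated use of (A), one tree displays them all. That tree is a merge of $t_1,\dots,t_m$, and it determines all the choices. Consequently

$$\sum_{j\notin I}\log N(T_I,t_j)\le\log N.\tag{3}$$

Choose $I$ uniformly at random, and put $\lambda_j=\mathbb E\log N(T_{I\setminus\{j\}},t_j)$. The event $j\notin I$ has probability $1/2$ and is independent of $I\setminus\{j\}$. Taking expectations in (3) gives $\sum_j\lambda_j\le2\log N$.

The set $I\setminus\{j\}$ and its complement in $\{1,\dots,m\}\setminus\{j\}$ have the same distribution. Apply Theorem 2 to the corresponding partition of $X\setminus X_j$, and take logarithms and expectations:

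$$\log N\big(T|(X\setminus X_j),t_j\big)\le7\lambda_j+\log24.$$

Summing over $j$ proves the theorem. $\square$

**Theorem 4** *Given any correct leaf-disjoint constraint trees, incremental merging returns $T$ after*

$$O(\min\{\log N,\ b\log n\})$$

*quartet queries. The implied constant is absolute. The algorithm is deterministic and performs $O(n^2\log n)$ arithmetic operations on $O(n)$-bit integers.*

*Proof* For $m=1$ there is nothing to do. Otherwise, when $t_j$ is inserted, $H$ is a restriction of $T|(X\setminus X_j)$. By (A) and Theorems 1 and 3, the total number of queries is $O(m+\log N)=O(\log N)$.

Next, delete $b$ edges of $T$ as in Definition 2. Let $b_j$ be the number of deleted edges incident with components containing taxa of $X_j$. These edges separate $X_j$ from the other taxa, so the $j$th merge has blending number at most $b_j$. Since $\sum_jb_j\le2b$, Theorem 1 also gives a total of $O(b\log n)$.

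The tables have $O(n^2)$ entries altogether. Each entry is at most $7^n$, by the list of cases. Each round or centroid computation takes $O(n)$ operations, and there are $O(b\log n)$ of them. $\square$

The $O(\log N)$ bound extends to disjoint constraint trees with unresolved vertices, where $N$ counts the binary trees whose restrictions refine them. First resolve each such vertex by applying Theorem 4 to one taxon from each of its branches, treated as singleton constraints. By (A), the numbers of resolutions have product at most $N$. Then merge the resolved trees.

### Dependence on the shapes of the trees

Two caterpillars of equal size have $2^{\Omega(n)}$ merges, since their spines can be interleaved. Other pairs can be merged without mentioning most of their taxa.

Recall that a Yule tree on $a\ge2$ taxa has a left subtree whose size is uniform on $\{1,\dots,a-1\}$. Given their sizes, the two subtrees are independent Yule trees.

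**Theorem 5**

*(a) If $A$ is a caterpillar and $B$ has diameter $O(\log n)$ in edges, where $n=|A|+|B|$, then $\log N(A,B)=O(\log^2n)$.*

*(b) There is a constant $c>0$ such that two independent Yule trees, on disjoint sets of $n$ taxa each and regarded as unrooted, satisfy $\log N(A,B)\le n^{1-c}$ with probability tending to 1.*

*Proof* In both parts it suffices to bound the queries made by PAIR on every merge, because their maximum is at least $\log_3N(A,B)$.

(a) In a merge, take the path between taxa at opposite ends of $A$. Each subtree hanging from it has at most one $A$-taxon. Those with $B$-taxa occur along a path of $B$, so there are $O(\log n)$ of them. Cut off each of these subtrees, and cut off its $A$-taxon if it has one. This shows $b'=O(\log n)$, and Theorem 1 applies.

(b) Let $M(\alpha,\beta)$ be the largest number of terminals in a rooted merge of two clades. Then $M\le\min(|\alpha|,|\beta|)$, and $M$ does not increase on passing to subclades. When neither clade is a leaf, $M(\alpha,\beta)$ is the maximum of the six quantities

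$$M(\alpha_i,\beta),\qquad M(\alpha,\beta_j),\qquad M(\alpha_1,\beta_j)+M(\alpha_2,\beta_{3-j}).$$

For independent uniform variables $U,V$ on $[0,1]$, define

$$\psi(p,\sigma)=4\,\mathbb E\,U^{p\sigma}+2\,\mathbb E\big[(UV)^\sigma+((1-U)(1-V))^\sigma\big]^p.$$

At $\sigma=1/2$ the bracket is less than 1 almost surely, by Cauchy–Schwarz. Thus $\psi(p,1/2)\to0$ as $p\to\infty$. By continuity we can fix $p\ge1$ and $0<\sigma<1/2$ with $\psi(p,\sigma)<1/2$. Now replace $U,V$ by the root split fractions of Yule trees of sizes $a,a'$. The resulting Riemann sum is less than 1 whenever both sizes exceed some constant $a_0\ge1$.

We claim that $\|M\|_p\le a_0(aa')^\sigma$ for independent Yule trees of these sizes. This is immediate if $\min(a,a')\le a_0$. Otherwise, bound the $p$th power of the maximum by the sum of the six $p$th powers, and condition on the root splits. Minkowski's inequality and induction on $a+a'$ bound $\mathbb E M^p$ by $a_0^p(aa')^{p\sigma}$ times the Riemann sum. This proves the claim.

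Hence, with probability tending to 1, $M(A,B)\le n^{2\sigma}\log n$ and both trees have height at most $h=O(\log n)$ [15].

After PAIR reroots them, each tree consists of at most $h+1$ original clades hanging from a path. Choose an $A$-taxon and a $B$-taxon under each terminal of the merge. Terminals whose chosen taxa lie in the same pair of clades give distinct terminals in the induced merge of that pair. So there are at most $(h+1)^2M(A,B)$ terminals.

Each terminal has $O(h)$ ancestors, since moving to a mixed child moves down in at least one of the two trees. There are thus $O(h^3M(A,B))$ rounds, each costing $O(\log n)$ queries. Any $c<1-2\sigma$ will do. $\square$

## Extension to overlapping constraint trees

### Trees with a common taxon

Suppose all constraint trees contain a taxon $o$, such as an outgroup. Root at $o$, and let $X$ now denote the other taxa. Both the constraints and the answers to queries are triples.

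Let $\mathcal R$ be a set of triples displayed by $T$. A rooted tree on $Y\subseteq X$ is *feasible* if it extends to a rooted tree on $X$ displaying $\mathcal R$. The algorithm of Aho et al. [16] decides feasibility in polynomial time. An inner edge of a feasible tree is *free* if some interchange there gives a feasible tree.

**Lemma 3** *Suppose that $N$ trees on $X$ display $\mathcal R$, and let $S$ be a feasible tree on $Y\subseteq X$.*

1. *Whether an edge is free depends only on $\mathcal R$ and its three parts.*
2. *$S$ has at most $3\log_3N$ free edges.*
3. *If $S$ has no free edge, it is the only feasible tree on $Y$.*

*Proof* For $W\subseteq X$, let $G(W)$ be the graph on $W$ that joins $x,y$ whenever $xy|z\in\mathcal R$ for some $z\in W$. As in [16], a tree on $X$ displays $\mathcal R$ exactly when, at every vertex $u$, no edge of $G(u)$ joins the two children.

For nonempty $Z\subseteq X$, let $\bar Z$ be the largest set $W\supseteq Z$ such that every component of $G(W)$ meets $Z$. It exists because these sets are closed under union. For $x,y\in Z$, write $x\sim_Zy$ if they are connected in $G(\bar Z)$. If $Z'\subseteq Z$, then $\bar{Z'}\cup Z\subseteq\bar Z$. Hence $x\sim_{Z'}y$ implies $x\sim_Zy$.

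We claim that a tree is feasible if and only if

$$\text{at each vertex }u\text{, no two }\sim_u\text{-equivalent taxa lie in different children.}\tag{4}$$

For necessity, extend the tree to a tree on $X$ displaying $\mathcal R$, and let $v$ be its smallest cluster containing $\bar u$. No edge of $G(\bar u)$ joins the children of $v$. Both children meet $\bar u$, so both meet $u$. They therefore induce the split of $u$, and (4) follows.

For sufficiency, we extend the subtree at $u$ to any set $W$ with $W\cap Y=u$, respecting the triples of $\mathcal R$ within $W$. Use induction on $|W|$.

- If $u$ is a leaf, take $T|W$.
- Otherwise, if a component $C$ of $G(W)$ misses $u$, put $T|C$ on one side of the root and recurse on $W\setminus C$.
- If no component misses $u$, then $W\subseteq\bar u$. By (4), no component meets both children of $u$. Divide the components accordingly and recurse on both sides.

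This proves the claim. By (4) and the monotonicity of $\sim$, an edge $uv$ is free exactly when no two taxa in different parts are $\sim_u$-equivalent. In that case both interchanges are feasible. This proves (1).

Condition (4) is checked separately at each vertex. Interchanges at vertex-disjoint free edges can therefore be combined. There are at most $N$ feasible trees on $Y$, so (C) proves (2).

For (3), we show from the leaves upward that each child $v$ of a vertex $u$ lies in one $\sim_u$-class. This is trivial for a leaf. Otherwise, by induction and monotonicity, each child of $v$ lies in one class. Since $uv$ is not free, two of its parts contain equivalent taxa. By (4), these parts are the children of $v$, as required. Condition (4) now forces every split of a feasible tree, from the root down. $\square$

**Theorem 6** *Suppose the constraint trees are correct and contain a common taxon, and $N>1$. There are randomized algorithms that always return $T$ and make*

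*(a) $O(\log N\log^2n)$ expected queries, in polynomial time;*

*(b) $O(\min\{\log N\log\log N,\ \log N+n\})$ expected queries, with no restriction on time.*

*Proof* Let $\mathcal R$ contain the triples of the constraints and all answers received so far. Partition $X$ into $K$ *pieces*, on each of which the constraints determine $T$. Order the pieces uniformly at random as $W_1,\dots,W_K$. Stage $j$ determines $T|Y_j$, where $Y_j=W_1\cup\dots\cup W_j$.

Let $\varphi_j$ be the number of free edges of $T|Y_j$ at the start of stage $j$. Each is also free for the original constraints. Moreover, one of its parts lies inside $W_j$, since otherwise an interchange would change the known tree $T|Y_{j-1}$. Given $Y_j$, the last piece is uniform among $j$ pieces, so this has probability at most $3/j$ for a given edge. Lemma 3 gives

$$\mathbb E\sum_j\varphi_j\le9\log_3N\sum_{j=1}^K\frac1j.\tag{5}$$

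(a) Use single taxa as pieces. At each stage test every position of the new taxon for feasibility. If there is only one, make no query. Otherwise locate the taxon using (B). By Lemma 3, the second case requires $\varphi_j\ge1$. The bound follows from (5).

(b) We first show how to complete all stages with $O(\log N+\sum_j\varphi_j)$ queries. Let $\mathcal T$ be the set of trees on $X$ that display the current $\mathcal R$. While $T|Y_j$ is undetermined, proceed as follows.

If some three taxa have no resolution shared by more than $3/4$ of $\mathcal T$, query them. This multiplies $|\mathcal T|$ by at most $3/4$.

Otherwise take the majority resolution of every three taxa. By a union bound, the four resolutions within any four taxa are displayed by a common tree. A complete set of triples that is compatible on every four taxa is the triple set of a rooted binary tree [17]. Call this tree $T^*$. It displays $\mathcal R$, so $T^*|Y_j$ has a free edge $uv$ by Lemma 3.

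The trees $A=T|Y_{j-1}$ and $B=T|W_j$ are known. Since $uv$ is free, $u=\alpha\cup\beta$ for nonempty clusters $\alpha$ of $A$ and $\beta$ of $B$. Divide $\alpha$ into at most four blocks by descending two levels in $A$, and divide $\beta$ likewise. Choose one witness taxon from each block. Also choose one from the sibling of $\alpha$ and one from the sibling of $\beta$, if these exist. Query all triples on these at most ten witnesses.

If an answer disagrees with $T^*$, then $|\mathcal T|$ is multiplied by at most $1/4$.

Suppose all answers agree. The smallest cluster of $T|Y_j$ containing the block witnesses contains $\alpha\cup\beta$ and excludes the sibling witnesses. Its intersections with $A$ and $B$ are clusters, so it equals $u$. The splits of $u$ and of its children cut no block, so the witnesses determine them. Hence $T|Y_j$ has an edge with the same parts as $uv$. By Lemma 3 this edge was free, and the answers have now fixed it. This outcome therefore occurs at most $\varphi_j$ times in stage $j$.

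The other outcomes occur $O(\log N)$ times in total, which gives the stated cost. With single taxa as pieces we have $\varphi_j\le2$, because a leaf is a part of at most two inner edges. This gives $O(\log N+n)$.

For the other bound we construct $K=O(\log N)$ pieces. Using the original constraints, form the tree of [16]: its root is $X$, and the children of a non-singleton $W$ are the components of $G(W)$. All its binary refinements satisfy the constraints. If its internal vertices have $d_1,d_2,\dots$ children, then

$$N\ge\prod_i(2d_i-3)!!\ge3^{\sum_i(d_i-2)}.$$

Delete the edges immediately below every vertex with at least three children. At most $3\log_3N$ edges are deleted. Take the nonempty taxon sets of the remaining components as pieces.

The lowest common ancestor $W$ of three taxa in one piece has just two children. They must be the children of the root of $T|W$, so the triple is determined. Thus $T$ is known on every piece. Now (5) gives $O(\log N\log\log N)$. Since time is unrestricted, the algorithm can compute $N$ and use the partition with the better bound. $\square$

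### Arbitrary overlaps

Without a common taxon, a tree can have few competitors that must nevertheless be excluded almost one at a time.

**Theorem 7** *For every $r\ge2$, there are compatible constraint trees on $n=6r$ taxa with $N=r+1$ for which every algorithm needs at least $n/24$ quartet queries on some merge.*

*Proof* Take a backbone tree made of $2r$ cherries. Put the cherries $\{a_i,a_i'\}$ on one side of an edge $e$, and the cherries $\{c_i,c_i'\}$ on the other, for $1\le i\le r$. Introduce further taxa $x_i,y_i$. The constraint trees are the backbone and the quartets

$$a_ix_i\,|\,a_i'y_i,\qquad c_ix_i\,|\,c_i'y_i,\qquad a_ix_i\,|\,a_jx_j\quad(i<j).$$

A tree displays a quartet exactly when the paths joining its two pairs are disjoint.

In a merge, each further taxon attaches to some edge of the backbone. The first quartet requires that $x_i$ attach to the pendant edge of $a_i$, or $y_i$ to that of $a_i'$. Otherwise both paths would contain the backbone parent of this cherry. The second quartet imposes the same condition with $c$ in place of $a$. So each index has just two possible states:

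- in state 0, $x_i$ attaches at $a_i$ and $y_i$ at $c_i'$;
- in state 1, $x_i$ attaches at $c_i$ and $y_i$ at $a_i'$.

Both states satisfy the first two quartets. No edge receives two taxa, so the states determine the tree.

The third quartet holds if either index is in state 0, because one of its pairs is then a cherry. It fails if both are in state 1, because both paths then contain $e$. The merges are therefore $T_0$, with all indices in state 0, and $T_1,\dots,T_r$, where only index $i$ is in state 1 in $T_i$.

A query distinguishes $T_0$ from $T_i$ only if it contains $x_i$ or $y_i$. When $T=T_0$, at least $r/4$ queries are needed to exclude all the others. $\square$

## Extension to sequence data

We return to disjoint subsets and answer the queries from data. In the Cavender–Farris–Neyman (CFN) model, $k$ binary sites evolve independently on $T$ from a uniform root state. A site changes on an edge of length $w$ with probability $(1-e^{-2w})/2$. As in [1], all edge lengths lie in $[f,g]$, where $0<f\le g$ are fixed. Absolute fast convergence means that a number of sites polynomial in $n$ suffices for every such $f,g$.

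Let $D$ be the path metric of $T$. If taxa $x,y$ differ at a fraction $h_{xy}$ of the sites, their empirical distance is $d_{xy}=-\frac12\ln(1-2h_{xy})$, taken to be infinite if $h_{xy}\ge1/2$. The four point method resolves a quartet by choosing the pairing with the smallest sum of empirical distances.

Only short quartets are reliable [18], so we restrict each call of PAIR to nearby subsets. Put $\Lambda=\frac1{16}\ln k$.

- Choose a centre $z_i\in X_i$ and compute all empirical distances between centres.
- Number the subsets in the order in which Prim's minimum spanning tree algorithm reaches their centres, and set $H=t_1$.
- For $i=2,\dots,m$, let $Z_i$ be the union of the $X_j$ with $j<i$ and $d_{z_iz_j}\le\Lambda$. Run $\mathrm{PAIR}(H|Z_i,t_i)$ using the four point method. Replace $H$ by a merge of $H$ and the result, computed by [16] after rooting at a common taxon.

If a step fails, return any tree. The procedure does not use $f$ or $g$.

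**Theorem 8** *Fix $0<f\le g$, $\epsilon>0$ and $C>0$. There is a polynomial $p$ such that, for every CFN tree with edge lengths in $[f,g]$ and every $k\ge p(n)$, the following holds with probability at least $1-\epsilon$. Given any partition into $m$ subsets of $D$-diameter at most $C\log n$, and the correct trees on those subsets, the procedure returns $T$. It runs in polynomial time and evaluates at most*

$$\binom m2+O(\min\{\log N,\ b\log n\})$$

*empirical distances.*

*Proof* Put $q=g(2\log n+1)+2C\log n+f$. By Hoeffding's inequality, with probability at least $1-\epsilon$, all pairs satisfy

$$\big|1-2h_{xy}-e^{-2D_{xy}}\big|\le\sqrt{2\ln(n^2/\epsilon)/k}.$$

Since $e^{-6\Lambda}=k^{-3/8}$, a suitable polynomial $p$ ensures both that $\Lambda\ge4q$ and that, on this event,

$$|d_{xy}-D_{xy}|<f/2\quad\text{whenever}\quad\min(d_{xy},D_{xy})\le3\Lambda.\tag{6}$$

Every vertex of $T$ has a leaf within $\log n$ edges. Assigning such a leaf to each vertex shows that the taxa are connected by steps of length at most $g(2\log n+1)$. The centres are therefore connected by steps of length at most $q-f$. By (6), every edge chosen by Prim's algorithm has true length at most $q$. Each prefix $X_1\cup\dots\cup X_i$ is thus connected by steps of length at most $q$.

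All taxa of $Z_i\cup X_i$ are within $\Lambda+q$ of $z_i$, so (6) applies to every pair of them. The true four point sums differ by at least $2f$. Hence every query is answered correctly, and PAIR returns $T|(Z_i\cup X_i)$.

Let $Y=X_1\cup\dots\cup X_{i-1}$ and $S=T|(Y\cup X_i)$. We must show that $S$ is the only merge of $T|Y$ and $T|(Z_i\cup X_i)$. Root at an earlier centre $y$ within distance $q$ of $z_i$. It belongs to both trees. By Lemma 3, it suffices to show that $S$ has no free edge.

Consider an internal edge of $S$. If both ends have $Y$-taxa in all three branches, an interchange changes $T|Y$.

Otherwise one end has a branch containing only $X_i$-taxa. That end lies on a path from $X_i$ to $y$, so it is within $q$ of $z_i$. Every edge of $S$ is crossed by a step of length at most $q$. Hence both ends are within $2q$ of $z_i$, and every branch at either end contains a taxon within $3q$ of $z_i$. The centre of that taxon's subset has empirical distance at most $4q$ from $z_i$, so the taxon belongs to $Z_i\cup X_i$. An interchange therefore changes $T|(Z_i\cup X_i)$.

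This proves correctness by induction. Restricting $H$ increases neither the number of merges nor the blending number. The query bound of Theorem 4 therefore still holds, and each query uses six distances. $\square$

The event in this proof does not depend on the partition, so the partition may be chosen from the same sequences. In particular, the theorem applies to the clique decomposition used for INC-NJ in [1]. The distance count covers merging only. It does not include forming the subsets or computing their trees.

## Discussion

For correct disjoint constraint trees, the worst-case quartet query complexity is $\Theta(\log N)$ on every input, and it is attained in polynomial time. Disjoint subsets were introduced in [1] to avoid the computational cost of supertrees. Theorems 4 and 7 show a second difference. With disjoint constraints, the work that remains is proportional to the information that is missing. With arbitrary overlaps, it can be exponentially larger.

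Several ingredients have earlier sources. Biased searches whose costs telescope are the basis of Fredman's bound [9], and Theorem 1 is a tree counterpart of the merging results in [10, 13]. The recurrence for $\nu$ is a special case of the enumeration of rooted supertrees by root splits [19]. Lemma 3 extends to restrictions the criterion that a rooted tree is determined when each inner edge is distinguished by a triple [20]. Theorem 6 uses backwards analysis [21] and the practice, from exact learning, of testing a majority hypothesis [22]. The two-state gadget in Theorem 7 is the familiar example of three quartets on six taxa that admit exactly two trees. The spanning tree order in Theorem 8 follows [1].

We did not obtain a constant factor for overlapping trees with a common taxon, and we do not know whether the factor $\log\log N$ in Theorem 6 is necessary. That algorithm also relies on counting rooted supertrees, which is #P-complete [23]. All our guarantees assume correct constraint trees. We have neither optimized the constants nor tested the methods on data.

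## References

1. Zhang Q, Rao S, Warnow T. Constrained incremental tree building: new absolute fast converging phylogeny estimation methods with improved scalability and accuracy. Algorithms Mol Biol. 2019;14:2.
2. Molloy EK, Warnow T. Statistically consistent divide-and-conquer pipelines for phylogeny estimation using NJMerge. Algorithms Mol Biol. 2019;14:14.
3. Molloy EK, Warnow T. TreeMerge: a new method for improving the scalability of species tree estimation methods. Bioinformatics. 2019;35:i417–26.
4. Smirnov V, Warnow T. Unblended disjoint tree merging using GTM improves species tree estimation. BMC Genomics. 2020;21(Suppl 2):235.
5. Pearl J, Tarsi M. Structuring causal trees. J Complexity. 1986;2:60–77.
6. Kannan SK, Lawler EL, Warnow TJ. Determining the evolutionary tree using experiments. J Algorithms. 1996;21:26–50.
7. Brown DG, Truszkowski J. Fast error-tolerant quartet phylogeny algorithms. In: Proceedings of CPM; 2011. arXiv:1010.1866.
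8. Emamjomeh-Zadeh E, Kempe D. Adaptive hierarchical clustering using ordinal queries. In: Proceedings of SODA; 2018. arXiv:1708.00149.
9. Fredman ML. How good is the information theory bound in sorting? Theor Comput Sci. 1976;1:355–61.
10. Linial N. The information-theoretic bound is good for merging. SIAM J Comput. 1984;13:795–801.
11. Kahn J, Saks M. Balancing poset extensions. Order. 1984;1:113–26.
12. Kahn J, Kim JH. Entropy and sorting. J Comput Syst Sci. 1995;51:390–9.
13. Cardinal J, Fiorini S, Joret G, Jungers RM, Munro JI. Sorting under partial information (without the ellipsoid algorithm). Combinatorica. 2013;33:655–97.
14. Gordon AD. Consensus supertrees: the synthesis of rooted trees containing overlapping sets of labeled leaves. J Classif. 1986;3:335–48.
15. Devroye L. A note on the height of binary search trees. J ACM. 1986;33:489–98.
16. Aho AV, Sagiv Y, Szymanski TG, Ullman JD. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. SIAM J Comput. 1981;10:405–21.
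17. Guillemot S, Mnich M. Kernel and fast algorithm for dense triplet inconsistency. Theor Comput Sci. 2013;494:134–43.
18. Erdős PL, Steel MA, Székely LA, Warnow TJ. A few logs suffice to build (almost) all trees (I). Random Struct Algorithms. 1999;14:153–84.
19. Constantinescu M, Sankoff D. An efficient algorithm for supertrees. J Classif. 1995;12:101–12.
20. Steel M. The complexity of reconstructing trees from qualitative characters and subtrees. J Classif. 1992;9:91–116.
21. Seidel R. Backwards analysis of randomized geometric algorithms. In: New trends in discrete and computational geometry. Springer; 1993. p. 37–67.
22. Hegedűs T. Generalized teaching dimensions and the query complexity of learning. In: Proceedings of COLT; 1995. p. 108–17.
23. Bordewich M, Semple C, Talbot J. Counting consistent phylogenetic trees is #P-complete. Adv Appl Math. 2004;33:416–30.
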